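# The optimal projection dimension for Linformer-type attention with weighted token selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Linformer and its modification by Verma shorten the keys and values from $n$ rows to $k$ rows, with $k$ independent of $n$. We ask how small $k$ can be if the attention output must be accurate to $\varepsilon$ for every query of norm at most $\rho$. In dimension $d$, recent work gives $k=O(e^\rho\sqrt{d\log(2+\rho)}/\varepsilon)$. We remove the logarithm: it is enough to keep $O(e^\rho\sqrt d/\varepsilon)$ of the original tokens, with one positive weight each. A matching lower bound holds for weighted tokens in a wide range of parameters. The proof also gives weighted coresets of size $O(\sqrt d/\varepsilon)$ for Gaussian kernel density estimates on all of $\mathbb R^d$, with an absolute constant. Its main step is a new eigenvalue inequality for the Gaussian kernel.*

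## 1. Introduction and related work

Self-attention on $n$ tokens takes time quadratic in $n$. Linformer (Wang et al., 2020) replaces the key and value matrices $K,V$ by $EK,FV$, where $E$ and $F$ have $k$ rows. Verma (2021) applies the same idea to a head with separate softmax operations on queries and keys. Both papers use the Johnson–Lindenstrauss lemma to argue that $k$ can be independent of $n$. Their estimates for the projected head concern unnormalized exponentials at a fixed list of queries, with an error proportional to a product of norms. They do not bound the normalized output uniformly in the query.

Uniform bounds were later obtained from discrepancy theory, with $E=F$ selecting a subset of the tokens, called a coreset. Liberty, Andoni and Kleiner (2026) proved an upper bound within a factor $\rho^{1/2+o(1)}$ of their lower bound $\Omega(e^\rho\sqrt d/\varepsilon)$. Cohen (2026) reduced the gap to $\sqrt{\log(1+\rho)}$ using the chaining bound of Bozzai and Rothvoss (2023). He left open whether the logarithm can be removed when the dimension grows with $\rho$. To our knowledge, no better uniform bound was known when weights are allowed.

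| Result | Number of tokens kept | Weights |
|---|---|---|
| Random sampling (see Cohen, 2026) | $O(e^{2\rho}/\varepsilon^2)$ | equal |
| Liberty, Andoni and Kleiner (2026) | $O(e^\rho\rho^{1/2+o(1)}\sqrt d/\varepsilon)$ | equal |
| Cohen (2026) | $O(e^\rho\sqrt{d\log(2+\rho)}/\varepsilon)$ | equal |
| Cohen (2026), fixed dimension | $O(e^\rho f(d)/\varepsilon)$, with $f$ at least exponential | equal |
| This paper | $O(e^\rho\sqrt d/\varepsilon)$ | positive |

**Table 1:** Projection dimension sufficient for error $\varepsilon$ at all queries of norm at most $\rho$, for keys and values in $\mathbb R^d$.

We use the same normalization as these papers. The keys $\kappa_i\in\mathbb R^{d_k}$ satisfy $\sum_i\kappa_i=0$ and $|\kappa_i|\le1$. The values $v_i\in\mathbb R^{d_v}$ satisfy $|v_i|\le1$. All scale factors in the scores are absorbed into the query. For a probability vector $w$, put

$$\operatorname{Attn}_w(q)=\frac{\sum_iw_ie^{\langle q,\kappa_i\rangle}v_i}{\sum_iw_ie^{\langle q,\kappa_i\rangle}},$$

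and write $\operatorname{Attn}$ when $w$ is uniform.

**Theorem 1.** For every $\rho>0$ and $0<\varepsilon<1$, there is a probability vector $w$ with at most $Ce^\rho\sqrt{d_k+d_v}/\varepsilon$ nonzero entries such that

$$\sup_{|q|\le\rho}|\operatorname{Attn}_w(q)-\operatorname{Attn}(q)|\le\varepsilon.\tag{1}$$

Here $C$ is an absolute constant.

Section 3.4 shows that this size is optimal for weighted selection. Theorem 1 follows from a statement about the Gaussian kernel $G(x,y)=e^{-|x-y|^2/2}$.

**Theorem 2.** Let $x_i,v_i\in\mathbb R^d$ with $|v_i|\le1$, and let $w^0$ be a probability vector. For every $k\ge1$ there is a probability vector $w$ with at most $k$ nonzero entries such that

$$\sup_{y\in\mathbb R^d}\Big|\sum_i(w_i-w_i^0)G(x_i,y)v_i\Big|\le\frac{C\sqrt d}{k}.$$

When all the $v_i$ are equal, this is the coreset problem for kernel density estimates. Phillips and Tai (2018) proved the upper bound $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$ and the lower bound $\Omega(\sqrt d/\varepsilon)$ for $d\le\varepsilon^{-2}$, and asked whether the gap can be closed. Karnin and Liberty (2019) closed it for data and queries in a ball of constant radius, and Tai (2022) closed it for constant $d$. Theorem 2 gives $O(\sqrt d/\varepsilon)$ with neither restriction, using weights. We do not settle the version with equal weights.

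## 2. Background

The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural, balls are closed, and $P_F$ is the orthogonal projection onto $F$.

**Gaussian features:**
Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Let $H$ be the Hilbert space of functions $f:\mathbb R^d\to\mathbb C^d$ with $\|f\|^2=\mathbb E|f(Z)|^2$. For $\omega=(y,\theta)\in\Omega=\mathbb R^d\times S^{d-1}$, put

$$\varphi_\omega(Z)=e^{i\langle Z,y\rangle}\theta.$$

Then $\langle\varphi_\omega,\varphi_{\omega'}\rangle=G(y,y')\langle\theta,\theta'\rangle$ and $\|\varphi_\omega-\varphi_{\omega'}\|\le|y-y'|+|\theta-\theta'|$.

**Hermite expansion:**
Let $\mathrm{He}_l$ be the monic Hermite polynomials. For unit vectors $u,u'$,

$$\mathbb E\,\mathrm{He}_l(\langle u,Z\rangle)\mathrm{He}_l(\langle u',Z\rangle)=l!\,\langle u,u'\rangle^l.\tag{2}$$

Let $\mathcal N$ be the operator that multiplies the Hermite component of total degree $l$ by $l$. For a unit vector $u$, the operator $a=-i\partial_u$ lowers the degree by one and satisfies

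$$a^*=a+i\langle u,Z\rangle,\qquad aa^*-a^*a=1.$$

The eigenvalues of $a^*a$ are $0,1,2,\dots$. If $y=\sqrt m\,u$, then $a\varphi_\omega=\sqrt m\,\varphi_\omega$. In that case the spectral measure of $\varphi_\omega$, for either $\mathcal N$ or $a^*a$, is Poisson with mean $m$.

**Hypercontractivity (Nelson, 1973):**
For $\beta>0$ and $f$ with values in a Hilbert space,

$$(\mathbb E|f(Z)|^{2+\beta})^{1/(2+\beta)}\le\big(\mathbb E|(1+\beta)^{\mathcal N/2}f(Z)|^2\big)^{1/2}.$$

The vector case follows from the scalar case because the Ornstein–Uhlenbeck semigroup is an averaging operator.

**Gaussian concentration:**
If $f\ge0$ is $L$-Lipschitz and $q\ge1$, then $(\mathbb Ef(Z)^q)^{1/q}\le\operatorname{Med}f+CL\sqrt q$.

**Partial coloring (Lovett and Meka, 2015):**
Let $z_j\in\mathbb R^n$ and $c_j\ge0$ be a finite family with $\sum_je^{-c_j^2/16}\le n/16$. Then some $\alpha\in[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$ and satisfies $|\langle\alpha,z_j\rangle|\le c_j|z_j|$ for all $j$. Their statement gives entries arbitrarily close to $\pm1$, and compactness gives this form.

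**Sign patterns (Warren, 1968; Pollack and Roy, 1993):**
A list of $M$ real polynomials of degree at most two in $s\le M$ variables has at most $(CM/s)^s$ sign patterns in $\{-,0,+\}^M$.

## 3. Method

Chaining over all queries costs a logarithm because a ball of radius $R$ contains about $R^d$ distinguishable queries. We show that, after a small fraction of the directions in $\mathbb R^n$ is discarded, most of these queries have very short rows in the kernel matrix. Section 3.1 proves the underlying eigenvalue inequality, and Section 3.2 turns it into a covering estimate. Section 3.3 constructs the projection.

### 3.1 Proof that the rank can be halved when the queries are spread out

Let $\nu$ be a finitely supported measure on $\Omega$ of total mass at most one. The mass of a ball in $\mathbb R^d$ means the mass of the pairs $(y,\theta)$ with $y$ in that ball. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of

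$$\Sigma_\nu=\int\varphi_\omega\varphi_\omega^*\,d\nu.$$

The trace bound gives $N\lambda_N\le1$. The next proposition improves it.

**Proposition 3.** Let $R_1\ge1$ and $N\ge1$. If every ball of radius $R_1$ has mass at most $e^{-d}/N$, then

$$N\lambda_N\le C\eta,\qquad\text{where }\eta=R_1^{-1}+d^{-1/50}.$$

The idea is to take the best approximation of rank $N$ and lower its Hermite degree around suitable centers. This hardly changes the error, while it reduces the rank that is needed. We use one elementary inequality.

**Lemma 4.** Let $s\ge2$ be even and $x_0=2\sqrt s$. Then $\mathrm{He}_s(x_0)\ge\sqrt{s!}$, and for all real $x$,

$$(x/x_0)^s\le3+\mathrm{He}_s(x)/\mathrm{He}_s(x_0).$$

*Proof.* The recurrence $\mathrm{He}_{l+1}=x\mathrm{He}_l-l\mathrm{He}_{l-1}$ gives, by induction,

$$\mathrm{He}_l(x)\ge\sqrt s\,\mathrm{He}_{l-1}(x)>0\qquad(x\ge x_0,\ 1\le l\le s).$$

This proves the first claim. It also shows that $\mathrm{He}_s(x)=\prod_{i=1}^{s/2}(x^2-x_i^2)$ with $|x_i|<x_0$. Comparing factors gives $\mathrm{He}_s(x)/\mathrm{He}_s(x_0)\ge(x/x_0)^s$ for $|x|\ge x_0$.

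By the Hermite differential equation, $\mathrm{He}_s^2+(\mathrm{He}_s')^2/s$ has derivative $2x(\mathrm{He}_s')^2/s$, so it increases with $|x|$. Since $\mathrm{He}_s'=s\mathrm{He}_{s-1}$, its value at $x_0$ is at most $2\mathrm{He}_s(x_0)^2$. For $|x|\le x_0$, the right side of the claimed inequality is therefore at least $3-\sqrt2>1$. ∎

*Proof of Proposition 3.* Put

$$R_0^2=d^{0.55},\qquad t_0=d^{0.52},\qquad t=d^{0.6},\qquad p=d/\log d.$$

Since $N\lambda_N\le1$, we may assume that $d$ and $R_1$ exceed large absolute constants. We may also assume $\lambda_N\ge1/(dN)$. Decreasing $R_1$ if necessary, we assume $R_1\le R_0$.

**Step 1: reduction to short coefficient vectors.** Define $\Phi:L^2(\nu)\to H$ by $\Phi s=\int s(\omega)\varphi_\omega\,d\nu$, so that $\Sigma_\nu=\Phi\Phi^*$. Define also

$$\widetilde\Phi(\sigma^0,\dots,\sigma^d)=\Phi\sigma^0+d^{-1/2}\sum_{l=1}^dZ_l\,\Phi\sigma^l.$$

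Its squared Hilbert–Schmidt norm is at most $2$. We will construct vectors $\chi_\omega=\widetilde\Phi\widetilde\sigma_\omega$ with

$$\int\|\varphi_\omega-\chi_\omega\|^2d\nu\le\sum_{i>N}\lambda_i+C\eta,\qquad\int\|\widetilde\sigma_\omega\|^2d\nu\le d^{-1/10}N.\tag{3}$$

To see that this suffices, let $\Pi'$ project onto the first $\lfloor N/2\rfloor$ left singular vectors of $\widetilde\Phi$. Then $\|(I-\Pi')\widetilde\Phi\|^2\le4/N$, and so

$$\Big(\sum_{i>N/2}\lambda_i\Big)^{1/2}\le\Big(\int\|(I-\Pi')\varphi_\omega\|^2d\nu\Big)^{1/2}\le\Big(\sum_{i>N}\lambda_i+C\eta\Big)^{1/2}+2d^{-1/20}.$$

Squaring gives $N\lambda_N/2\le C\eta$.

Let $\Pi$ project onto the first $N$ eigenvectors of $\Sigma_\nu$. Then $\Pi\varphi_\omega=\Phi s_\omega$, where $s_\omega=\Phi^*\Sigma_\nu^{-1}\Pi\varphi_\omega$. These coefficients satisfy

$$\int\|s_\omega\|^2d\nu=N,\qquad|s_\omega(\omega')|\le1/\lambda_N\le dN.\tag{4}$$

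The coordinates of $\varphi_\omega$ in the eigenbasis of $\Sigma_\nu$ are orthogonal functions in $L^2(\nu)$. Hence, at every point $Z$,

$$\int|\Pi\varphi_\omega(Z)|^2d\nu+\int|(I-\Pi)\varphi_\omega(Z)|^2d\nu=\int|\varphi_\omega(Z)|^2d\nu\le1.\tag{5}$$

**Step 2: damping.** On finite sums $f=\sum_ye^{i\langle Z,y\rangle}b_y$, let $M_{o,t}$ multiply the term of frequency $y$ by $e^{-|y-o|^2/(2t)}$. Let $\|\cdot\|_t$ be the $L^2$ norm under $N(0,(1+1/t)I)$. Then

$$\|(1+1/t)^{\mathcal N/2}M_{0,t}f\|=\|f\|_t.\tag{6}$$

Indeed, both norms assign the inner product $e^{-(1+1/t)|y-y'|^2/2}$ to the exponentials of frequencies $y$ and $y'$.

Multiplication by $e^{-i\langle Z,o\rangle}$ translates all frequencies. It preserves pointwise norms and commutes with each $Z_l$, so we can move any center $o$ to the origin. In particular, (6) gives $\|M_{o,t}f\|\le\|f\|_t$ for every $o$.

By Pinsker's inequality, the two Gaussian measures have total variation distance at most $\sqrt d/t$. Thus (5) gives, for every measure $\nu'\le\nu$,

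$$\int\|(I-\Pi)\varphi_\omega\|_t^2\,d\nu'\le\int\|(I-\Pi)\varphi_\omega\|^2d\nu'+\sqrt d/t.\tag{7}$$

All of this also holds with $t_0$ in place of $t$.

**Step 3: decomposition into pieces.** We split $\nu$ into pieces that have no heavy caps, an idea used for hashing by Andoni and Razenshteyn (2015).

Among balls of radius $R\in[R_1/2,R_0]$, choose one that maximizes its remaining mass divided by $R^p$. The maximum exists because the support is finite. If $R\ge R_1$, remove the remaining measure in this ball, call it a piece, and repeat. Stop when $R<R_1$ or nothing remains.

Let $\nu_0$ be the remainder. By maximality and the hypothesis, every ball of radius $R_0$ has $\nu_0$-mass at most $R_0^pe^{-d}/N\le e^{-d/2}/N$.

For $\omega=(y,\theta)$ in the remainder, set $\chi_\omega=M_{y,t_0}\Pi\varphi_\omega$. Since $M_{y,t_0}$ fixes $\varphi_\omega$, Step 2 gives

$$\int\|\varphi_\omega-\chi_\omega\|^2d\nu_0\le\int\|(I-\Pi)\varphi_\omega\|^2d\nu_0+d^{-1/50}.\tag{8}$$

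The coefficients are $\sigma^0_\omega(\omega')=s_\omega(\omega')e^{-|y-y'|^2/(2t_0)}$ and $\sigma^l_\omega=0$ for $l\ge1$. Split their squared norm according to whether $|y-y'|\le R_0$. By (4),

$$\int\|\widetilde\sigma_\omega\|^2d\nu_0\le(dN)^2\frac{e^{-d/2}}N+e^{-R_0^2/t_0}N\le N/d.\tag{9}$$

In Steps 4–7 we fix one piece, move its center to the origin, and normalize it to a probability measure $\mu$. Let $R\in[R_1,R_0]$ be its radius. By maximality,

$$\mu(\text{any ball of radius }R')\le(R'/R)^p\qquad(R/2\le R'\le R).\tag{10}$$

Put

$$A=\int\|(I-\Pi)\varphi_\omega\|_t^2d\mu,\qquad B=\int\|\Pi\varphi_\omega\|_t^2d\mu,\qquad S=\int\|s_\omega\|^2d\mu.$$

**Step 4: a first approximation on the piece.** Let $j=\lceil1.01R^2\rceil$. Let $U\subset L^2(\mu)$ be the real span of the functions $e^{-|y|^2/2}P(y)\theta_l$, where $P$ is a polynomial of degree at most $j$ and $1\le l\le d$. Its dimension satisfies

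$$D\le d\binom{d+j}j\le d(3d/j)^j\le d^{j+1}.$$

The projection $P_U$ acts in the variable $\omega$, also on complex and vector-valued functions. It commutes with every operator in the variable $Z$ that does not depend on $\omega$.

The part of $\varphi_\omega$ of Hermite degree at most $j$ lies in $U\otimes H$. Chebyshev's inequality for the Poisson distribution therefore gives $\int\|\varphi-P_U\varphi\|^2d\mu\le C/R^2$. Define

$$\psi=P_UM_{0,t}\Pi\varphi.$$

We have $\varphi-\psi=(\varphi-P_UM_{0,t}\varphi)+P_UM_{0,t}(I-\Pi)\varphi$. In $L^2(\mu;H)$, the first term has norm at most $C/R+R^2/t\le C\eta$, and the second has norm at most $\sqrt A$. Hence

$$\int\|\varphi_\omega-\psi_\omega\|^2d\mu\le A+C\eta(1+A),\qquad\int\|\psi_\omega\|^2d\mu\le B.\tag{11}$$

**Step 5: moments of linear forms.** Let $e(\omega)\in\mathbb R^D$ list the values of an orthonormal basis of $U$, and put

$$\Gamma=\{\omega:\ 0.995R<|y|\le R,\ |e(\omega)|^2\le dD\}.$$

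By (10) and Markov's inequality, $\mu(\Gamma^c)\le2/d$. On $\Gamma$, write $y=\sqrt m\,u$ with $|u|=1$. Then $0.99R^2\le m\le R^2$.

Let $\xi$ be a unit vector and $0\le\tau\le1$. A point of $\Gamma$ with $\langle u,\xi\rangle\ge\tau$ lies within distance $R\sqrt{1-\tau^2/4}$ of $\tau R\xi/2$. So (10) gives

$$\mu\{\omega\in\Gamma:|\langle u,\xi\rangle|\ge\tau\}\le2e^{-p\tau^2/8}.\tag{12}$$

Fix $h=\lceil1.05R^2\rceil$ and $\tau^2=80h(\log d)^2/d$. Then $1/d\le\tau^2\le d^{-0.4}$, and the right side of (12) equals $2d^{-10h}$. Define a seminorm on $\mathbb R^d$ by

$$\|\xi\|_*=\sup_{v\in U,\ \|v\|=1}\Big(\int_\Gamma\langle u,\xi\rangle^{2h}v^2d\mu\Big)^{1/(2h)}.$$

Hölder's inequality, applied to each real coordinate, shows that every vector-valued $f$ with $P_Uf=f$ satisfies

$$\int_\Gamma\langle u,\xi\rangle^{2l}|f|^2d\mu\le\|\xi\|_*^{2l}\int|f|^2d\mu\qquad(1\le l\le h).\tag{13}$$

For unit $\xi$, (12) gives $\|\xi\|_*^{2h}\le\tau^{2h}+2dD\,d^{-10h}\le2\tau^{2h}$. The seminorm is therefore Lipschitz with constant

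$$L=2\tau\le CR(\log d)/\sqrt d.\tag{14}$$

To bound its median, consider the random matrix

$$X(Z)=\int_\Gamma\mathrm{He}_{2h}(\langle u,Z\rangle)\,e(\omega)e(\omega)^Td\mu.$$

Use (2), (12) and the identity $\iint\langle e(\omega),e(\omega')\rangle^2d\mu\,d\mu=D$ to get

$$\frac{\mathbb E\|X(Z)\|_{HS}^2}{(2h)!}=\iint_{\Gamma\times\Gamma}\langle u,u'\rangle^{2h}\langle e(\omega),e(\omega')\rangle^2d\mu\,d\mu\le D\tau^{2h}+2(dD)^2d^{-10h}.$$

The second term is at most $1/2$. Since $h-j\ge j/50$ and $d,j$ are large, so is the first:

$$D\tau^{2h}\le d\,(3d\tau^2/j)^j(\tau^2)^{h-j}\le d\,\big(C(\log d)^2d^{-0.008}\big)^j\le\tfrac12.$$

Thus $\|X(Z)\|\le2\sqrt{(2h)!}$ with probability at least $3/4$. On this event, integrating Lemma 4 with $s=2h$ against $1_\Gamma v^2\,d\mu$ gives $\|Z\|_*^{2h}\le5(8h)^h$. The median of $\|Z\|_*$ is therefore at most $5^{1/(2h)}\sqrt{8.4R^2+8}$.

Put $r=\lceil100\log R\rceil$ and $q=2r(2t+1)$. By (14), $L\sqrt q\le CR(\log d)^{3/2}d^{-1/5}$. Gaussian concentration now gives

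$$(\mathbb E\|Z\|_*^q)^{2/q}\le8.8R^2.\tag{15}$$

**Step 6: the degree of $\psi_\omega$ in the direction $u$.** For $\omega\in\Gamma$, let $a=-i\partial_u$. This operator depends on $\omega$. We show that $\psi_\omega$ has very little mass where $a^*a>2.4m$.

For real $\vartheta$, put $\psi^\vartheta=e^{i\vartheta\mathcal N}\psi$. For each $Z$, the function $\omega\mapsto\psi_\omega^\vartheta(Z)$ is fixed by $P_U$. Regard $\psi^\vartheta$ as a function of $Z$ with values in $L^2(\mu;\mathbb C^d)$. By (6) and hypercontractivity, its $L^{2+1/t}$ norm is at most $\sqrt B$.

Apply (13) with $\xi=Z$ and $l=r$, then Hölder's inequality with exponents $2t+1$ and $1+1/(2t)$, and then (15). This gives

$$\int_\Gamma\mathbb E\big[\langle u,Z\rangle^{2r}|\psi_\omega^\vartheta(Z)|^2\big]d\mu\le(8.8R^2)^rB.$$

Now expand $\langle u,Z\rangle^{2r}=(i(a-a^*))^{2r}$ and average over $\vartheta\in[0,2\pi]$. Only the $\binom{2r}r$ words with $r$ factors $a$ and $r$ factors $a^*$ survive, each with coefficient $+1$. By the commutation relation, each such word equals $(a^*)^ra^r$ plus a nonnegative combination of the positive operators $(a^*)^la^l$. Since $\binom{2r}r\ge4^r/(2r+1)$, we obtain

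$$\int_\Gamma\|a^r\psi_\omega\|^2d\mu\le(2r+1)(2.2R^2)^rB.$$

Let $\psi_{\omega,l}$ be the component of $\psi_\omega$ on which $a^*a=l$. It contributes $l(l-1)\cdots(l-r+1)\|\psi_{\omega,l}\|^2$ to $\|a^r\psi_\omega\|^2$. For $l>2.4m$,

$$l(l-1)\cdots(l-r+1)\ge(0.99l)^r\ge(2.35R^2)^r\Big(\frac l{2.4m}\Big)^4.$$

Consequently

$$\int_\Gamma\sum_{l>2.4m}(l/m)^4\|\psi_{\omega,l}\|^2d\mu\le Cr\Big(\frac{2.2}{2.35}\Big)^rB\le CB/R.\tag{16}$$

**Step 7: lowering the degree.** Set $\chi_\omega=0$ outside $\Gamma$. On $\Gamma$, set

$$\chi_\omega=\mathcal P\psi_\omega,\qquad\mathcal P=\Big(2-\frac{a^*a}m\Big)\frac{a^2}m.$$

We first bound the error. The operator $\mathcal P$ maps level $l$ of $a^*a$ to level $l-2$. It multiplies norms on that level by at most $x|2-x|+2x/m$, where $x=l/m$. This is at most $1+5/m$ for $0\le x\le2.4$, and at most $Cx^2$ for larger $x$. By (11) and (16),

$$\int_\Gamma\|\chi_\omega\|^2d\mu\le\int_\Gamma\|\psi_\omega\|^2d\mu+CB/R.$$

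Next, $\langle\mathcal P\varphi_\omega,\varphi_\omega\rangle=1$. If $Y$ is Poisson with mean $m$, then

$$\|\mathcal P^*\varphi_\omega\|^2=m^{-2}\,\mathbb E\big[(Y+1)(Y+2)(2-Y/m)^2\big]=1+O(1/m).$$

Hence $\|\mathcal P^*\varphi_\omega-\varphi_\omega\|\le C/R$, and so $|\langle\chi_\omega-\psi_\omega,\varphi_\omega\rangle|\le C\|\psi_\omega\|/R$. Expand $\|\varphi_\omega-\chi_\omega\|^2$, and use (11) and $\mu(\Gamma^c)\le2/d$. The result is

$$\int\|\varphi_\omega-\chi_\omega\|^2d\mu\le A+C\eta(1+A+B).\tag{17}$$

We now bound the coefficients. We have $\psi_\omega=\Phi\sigma_\omega$, where

$$\sigma_\omega(\omega')=e^{-|y'|^2/(2t)}(P_Us)_\omega(\omega').$$

The operator $a$ multiplies $\varphi_{\omega'}$ by $\langle u,y'\rangle$. Also,

$$\mathcal P=\frac{2a^2}m-\frac{a^4}{m^2}-\frac{i\langle u,Z\rangle a^3}{m^2}.$$

So on $\Gamma$ we have $\chi_\omega=\widetilde\Phi\widetilde\sigma_\omega$, with

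$$\sigma_\omega^0=\Big(\frac{2\langle u,y'\rangle^2}m-\frac{\langle u,y'\rangle^4}{m^2}\Big)\sigma_\omega,\qquad\sigma_\omega^l=-\frac{i\sqrt d\,u_l\langle u,y'\rangle^3}{m^2}\,\sigma_\omega\quad(1\le l\le d).$$

For fixed $\omega'$ and $b\in\{2,3,4\}$, (13) and (14) give

$$\int_\Gamma\langle u,y'\rangle^{2b}|\sigma_\omega(\omega')|^2d\mu\le(L|y'|)^{2b}e^{-|y'|^2/t}\int|s_\omega(\omega')|^2d\mu\le C(L^2t)^b\int|s_\omega(\omega')|^2d\mu.$$

Put $\beta=L^2t/R^2\le C(\log d)^2d^{-0.4}$. Integrating over $\omega'$ with respect to $\nu$ yields

$$\int\|\widetilde\sigma_\omega\|^2d\mu\le C(\beta^2+\beta^4+d\beta^3)S\le d^{-0.15}S.\tag{18}$$

**Step 8: summing over the pieces.** Weight each piece by its $\nu$-mass. By (5), the weighted sum of $A+B$ is at most $1$. By (4), the weighted sum of $S$ is at most $N$. Now (7), (8) and (17) give the first inequality in (3), while (9) and (18) give the second. ∎

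### 3.2 Proof that the projected rows have small covering numbers

Fix $x_i,v_i\in\mathbb R^d$ with $|v_i|\le1$, for $1\le i\le n$. For $\omega=(y,\theta)$, define the row

$$z_\omega=\big(G(x_i,y)\langle v_i,\theta\rangle\big)_{i\le n}\in\mathbb R^n.$$

**Proposition 5.** For every finite $\Omega_0\subset\Omega$ there is a subspace $F\subset\mathbb R^n$ of codimension at most $n/100$ with the following property. The set $T=\{P_Fz_\omega:\omega\in\Omega_0\}$ lies in the ball of radius $15$ about the origin. For every $0<\delta\le1$, it can be covered by $n(C/\delta)^{Cd}$ balls of radius $\delta$.

*Proof.* Let $\Xi:\mathbb C^n\to H$ have columns $e^{i\langle Z,x_i\rangle}v_i$, so that $z_\omega=\Xi^*\varphi_\omega$. The matrix $\Xi^*\Xi$ is real and has trace at most $n$. Let $F_0\subset\mathbb R^n$ be the span of its eigenvectors with eigenvalue at most $200$. Then $F_0$ has codimension at most $n/200$, and $\|P_F\Xi^*\|\le15$ for every $F\subset F_0$.

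If $n\le d$, take $F=F_0$ and use the volume bound for coverings of a ball. Assume from now on that $n>d$. The Lipschitz bound for $\varphi_\omega$ and the volume bound give the following fact for every $F\subset F_0$.

(∗) Suppose that $J$ balls of radius $R\ge1$ contain the $y$-coordinates of all $\omega\in\Omega_0$ with $|P_Fz_\omega|>\delta$. Then $T$ can be covered by $1+J(CR/\delta)^{2d}$ balls of radius $\delta$.

It suffices to treat dyadic $\delta$. Let $C_0$ be a large absolute constant.

*Small scales: $\delta<C_0d^{-1/200}$.* The function $f(y)=\sum_ie^{-|x_i-y|^2}$ dominates $|z_\omega|^2$ and has integral $n\pi^{d/2}$. By Jensen's inequality, its average over the unit ball about $y$ is at least $f(y)/e$. A family of disjoint unit balls centered in $\{f>\delta^2\}$ therefore has at most $3nd^d/\delta^2$ members. So (∗) applies with $R=2$ and this value of $J$. Since $d\le(C_0/\delta)^{200}$, the required bound follows for every $F\subset F_0$.

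*Large scales: $C_0d^{-1/200}\le\delta\le1$.* Put $N=\lfloor\delta n/10^4\rfloor$ and $R=(C_0/\delta)^4$. For large $C_0$ we have $N\ge\delta n/(2\cdot10^4)$.

Let $\nu$ be any probability measure on $\Omega_0$. Repeatedly remove a ball of radius $R$ whose remaining mass exceeds $e^{-d}/N$. This produces a set $\mathcal C$ of at most $Ne^d$ centers, and a remainder $\nu'$ to which Proposition 3 applies. Hence $N\lambda_N(\Sigma_{\nu'})\le C(\delta/C_0)^4$.

The real matrix $\int z_\omega z_\omega^Td\nu'$ equals $\Xi^*\Sigma_{\nu'}\Xi$. By the singular value inequality for products, its eigenvalue of index $2N$ is at most $\lambda_N(\Sigma_{\nu'})\,n/N$. Let $F'$ consist of the vectors in $F_0$ orthogonal to its first $2N$ eigenvectors. For large $C_0$,

$$\int1_{\{\operatorname{dist}(y,\mathcal C)>R\}}|P_{F'}z_\omega|^2d\nu\le C(\delta/C_0)^4\,n^2/N^2\le\delta^2/16.$$

Such a pair $(F',\mathcal C)$ exists for every $\nu$. By the separation theorem in $\mathbb R^{\Omega_0}$, there is a random pair, taking finitely many values, such that

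$$\mathbb E\big[1_{\{\operatorname{dist}(y,\mathcal C)>R\}}|P_{F'}z_\omega|^2\big]\le\delta^2/8\qquad\text{for every }\omega\in\Omega_0.$$

Call $y$ exceptional if $\Pr(\operatorname{dist}(y,\mathcal C)\le R)\ge\delta^2/2000$. One center cannot be within $R$ of two points that are more than $2R$ apart. So the exceptional points are covered by at most $2000Ne^d/\delta^2$ balls of radius $2R$. For all other $\omega\in\Omega_0$,

$$\mathbb E|P_{F'}z_\omega|^2\le\delta^2/8+225\delta^2/2000\le\delta^2/4.$$

Let $F_\delta\subset F_0$ be the span of the eigenvectors of $\mathbb EP_{F'}$ with eigenvalue at least $1/2$. The matrix $P_{F_0}-\mathbb EP_{F'}$ is positive semidefinite with trace at most $2N$, so $F_\delta$ has codimension at most $4N$ in $F_0$. Also $P_{F_\delta}\preceq2\mathbb EP_{F'}$. Hence $|P_{F_\delta}z_\omega|\le\delta$ unless $y$ is exceptional. By (∗), the required bound holds for every $F\subset F_\delta$.

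Finally, let $F$ be the intersection of $F_0$ with the spaces $F_\delta$ over the large dyadic scales. Its codimension is at most $n/200+8n/10^4\le n/100$. ∎

### 3.3 Method to construct the projection, and proof that the output is close

**Lemma 6.** Let $n\ge100$ and $\zeta\in\mathbb R^n$. There is $\alpha\in[-1,1]^n$, with at least $n/2$ entries equal to $\pm1$, such that

$$\langle\alpha,\zeta\rangle=0,\qquad\sup_{y\in\mathbb R^d}\Big|\sum_i\alpha_iG(x_i,y)v_i\Big|\le C\sqrt d.$$

*Proof.* Fix a finite $\Omega_0$, and take $F$ and $T$ from Proposition 5. For $l\ge0$, choose a $2^{-l}$-net $T_l\subset T$ of size at most $ne^{Cd(l+1)}$, stopping when $T_l=T$. Put $T_{-1}=\{0\}$. Link each point of $T_l$ to a nearest point of $T_{l-1}$. The difference vectors have length at most $C2^{-l}$.

Apply the partial coloring theorem with the following thresholds.

- The vector $\zeta$ and a basis of $F^\perp$ get threshold zero. They contribute at most $n/50$ to the sum in the hypothesis.
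- The links at level $l$ get threshold $C'\sqrt{d(l+1)}$. For large $C'$, all the links together contribute at most $n/32$.

The resulting $\alpha$ lies in $F$. Summing along a chain gives, for $\omega\in\Omega_0$,

$$|\langle\alpha,z_\omega\rangle|=|\langle\alpha,P_Fz_\omega\rangle|\le C\sum_{l\ge0}2^{-l}\sqrt{d(l+1)}\le C\sqrt d.$$

The constant does not depend on $\Omega_0$, and the admissible vectors $\alpha$ form a compact set. So one $\alpha$ works for all $\omega\in\Omega$. Taking the supremum over $\theta$ finishes the proof. ∎

The passage from partial colorings to sparse convex combinations is standard; see Reis and Rothvoss (2022).

*Proof of Theorem 2.* The error is always at most $2$, so we may assume $k\ge200$. Start with $w=w^0$, and suppose the current support has size $n'>k$.

At least $n'/2$ indices in the support have $w_i\le2/n'$. Apply Lemma 6 to these indices, with values $(n'w_i/2)v_i$ and with $\zeta_i=w_i$. After changing the sign of $\alpha$ if necessary, at least $n'/8$ of its entries equal $-1$. Replace $w_i$ by $w_i(1+\alpha_i)$ on these indices.

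The result is a probability vector with support of size at most $7n'/8$. The kernel sum changes by at most $C\sqrt d/n'$, uniformly in $y$. Repeat until the support has size at most $k$. The errors are dominated by a geometric series with sum at most $C\sqrt d/k$. ∎

*Proof of Theorem 1.* We use the usual passage from the exponential kernel to the Gaussian kernel, as in Cohen (2026, Lemma 5.1). Pad all vectors with zeros to dimension $d=d_k+d_v$, and put

$$x_i=\sqrt\rho\,\kappa_i,\qquad y=q/\sqrt\rho,\qquad\widetilde v_i=2^{-1/2}e^{(|x_i|^2-\rho)/2}(v_i,1).$$

Then $|\widetilde v_i|\le1$, and

$$e^{\langle q,\kappa_i\rangle}(v_i,1)=\sqrt2\,e^{(\rho+|y|^2)/2}G(x_i,y)\widetilde v_i.$$

Apply Theorem 2 with $w^0$ uniform. Write $\operatorname{Attn}=f/g$ and $\operatorname{Attn}_w=f_w/g_w$, where $f$ and $g$ carry the weights $1/n$. For $|q|\le\rho$, both $|f_w-f|$ and $|g_w-g|$ are at most $Ce^\rho\sqrt d/k$.

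The keys are centered, so $g\ge1$ by Jensen's inequality. Also $|\operatorname{Attn}_w|\le1$. Therefore

$$|\operatorname{Attn}_w-\operatorname{Attn}|=\frac{|(f_w-f)-(g_w-g)\operatorname{Attn}_w|}g\le\frac{Ce^\rho\sqrt d}k.$$

Choose $k=\lceil Ce^\rho\sqrt d/\varepsilon\rceil$. ∎

In matrix form, let $E$ select the rows in the support of $w$, and let $b$ list the logarithms of their weights. With softmax taken along rows, the compressed head is

$$\operatorname{softmax}\big(Q(EK)^T+\mathbf1b^T\big)\,EV.$$

Once $EK$, $EV$ and $b$ are known, it takes time $O(kd)$ per query.

The construction also covers the modified head $\operatorname{softmax}(Q)\operatorname{softmax}(K^T)V$ of Verma (2021), with scale factors absorbed into $Q$ and $K$. The rows of $\operatorname{softmax}(K^T)V$ are attention outputs at the coordinate vectors. Theorem 1 approximates all of them, with $\rho$ equal to the radius of the centered keys. The first softmax takes convex combinations of these rows, so the error in each output row remains at most $\varepsilon$.

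### 3.4 Proof that the projection dimension cannot be reduced

We use the instance of Liberty, Andoni and Kleiner (2026), which stores one bit for each pair of a key direction and a value coordinate. Their proof encodes an unweighted subset. We count sign patterns instead, which allows real weights.

**Theorem 7.** There are absolute constants $c,c',d_0>0$ with the following property. Suppose that

$$\rho\ge1,\qquad d\ge\max(\rho^2,d_0),\qquad c\,d^{-1/2-\rho/6}\le\varepsilon\le c\,d^{-1/2}.$$

Then there are centered keys and values in the unit ball of $\mathbb R^d$ for which every probability vector satisfying (1) has at least $c'e^\rho\sqrt d/\varepsilon$ nonzero entries.

*Proof.* Put $J=\lceil ce^\rho/(\varepsilon\sqrt d)\rceil$. Then $e^\rho\le J\le2e^\rho d^{\rho/6}$ and $J\le2ce^\rho/(\varepsilon\sqrt d)$.

Draw $2J$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, with probability at least $3/4$ all pairwise inner products have absolute value at most

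$$\beta=C\sqrt{\log(2J)/d}\le C(\log d)^{1/2}d^{-1/4}.$$

For two of these vectors, $\mathbb E\cosh(\rho\langle u,u'\rangle)\le e^{\rho^2/(2d)}\le2$. So with probability at least $1/2$, the sum of these terms over ordered distinct pairs is at most $16J^2$. Fix an outcome with both properties. We can keep $J$ of the vectors, $u_1,\dots,u_J$, so that

$$\sum_{g'\ne g}\cosh(\rho\langle u_g,u_{g'}\rangle)\le16J\qquad\text{for every }g.$$

For large $d_0$ we have $J\beta^\rho\le1/2$. Every entrywise power of the Gram matrix of the $u_g$ is positive semidefinite. By diagonal dominance, the powers of order $l\ge\rho$ are at least $I/2$. Thus the matrix $W=(e^{\rho\langle u_g,u_{g'}\rangle})$ satisfies

$$W\succeq\frac12\sum_{l\ge\rho}\frac{\rho^l}{l!}\,I\succeq c_0e^\rho I$$

for an absolute constant $c_0>0$.

Given $\sigma\in\{\pm1\}^{J\times d}$, create the two tokens $(u_g,\sigma_{gl}e_l)$ and $(-u_g,0)$ for every $(g,l)$, where $e_l$ is the $l$-th coordinate vector. The keys are centered. The unweighted denominator at the query $\rho u_g$ is a number $\Delta_g\le34dJ$ that does not depend on $\sigma$. The outputs at these $J$ queries are the rows of $\operatorname{diag}(\Delta)^{-1}W\sigma$.

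Suppose $w$ satisfies (1) and has at most $k$ nonzero entries. Its outputs are the rows of $\operatorname{diag}(\Delta')^{-1}WY$, where $\Delta'$ is positive and $Y$ has at most $k$ nonzero entries. Put $\tau_g=\Delta_g/\Delta'_g$. For small $c$,

$$\|\sigma-W^{-1}\operatorname{diag}(\tau)WY\|_{HS}\le\frac{34dJ\,\varepsilon\sqrt J}{c_0e^\rho}\le\frac{\sqrt{dJ}}{10}.$$

Hence the signs of $W^{-1}\operatorname{diag}(\tau)WY$ agree with $\sigma$ in at least $99\%$ of the $M=dJ$ positions.

Suppose that $k=\lfloor\gamma M\rfloor$ works for every $\sigma$, where $\gamma$ is a small absolute constant and $d_0\ge1/\gamma$. There are $\binom Mk$ choices of a $k$-set containing the support of $Y$. For each choice, the entries of $W^{-1}\operatorname{diag}(\tau)WY$ are quadratic polynomials in $k+J\le2\gamma M$ variables. There are therefore at most $e^{C\gamma\log(1/\gamma)M}$ sign patterns in total.

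Each pattern agrees in $99\%$ of the positions with at most $e^{0.06M}$ matrices $\sigma$. For small $\gamma$, this accounts for fewer than $2^M$ matrices, a contradiction. So some $\sigma$ requires more than $\gamma dJ\ge\gamma c\,e^\rho\sqrt d/\varepsilon$ tokens. ∎

## 4. Conclusion

An attention head can be compressed to $O(e^\rho\sqrt d/\varepsilon)$ weighted tokens, uniformly over all queries of norm at most $\rho$. This holds for every sequence length, dimension, radius and error. In the range of Theorem 7, the size is optimal up to an absolute constant. The same argument gives weighted Gaussian kernel coresets of size $O(\sqrt d/\varepsilon)$ with no bound on the diameter of the data.

These are existence results with large constants, whereas the construction of Cohen (2026) runs in polynomial time and uses equal weights. The usual halving argument would give equal weights if Lemma 6 held with a full coloring, which we have not proved. Finding the weights in polynomial time is also open.

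## References

- A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.
- R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.
- O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. arXiv:1906.04845, 2019.
- E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 2015.
- E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.
- J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. arXiv:1802.01751, 2018.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris 316, 1993.
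- V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.
- W. M. Tai. Optimal coreset for Gaussian kernel density estimation. SoCG, 2022.
- M. Verma. Revisiting Linformer with a modified self-attention with linear complexity. arXiv:2101.10277, 2021.
- S. Wang, B. Z. Li, M. Khabsa, H. Fang and H. Ma. Linformer: self-attention with linear complexity. arXiv:2006.04768, 2020.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 1968.
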